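# A POINTWISE INVERSE MAPPING THEOREM FOR SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a set-valued map from a complete metric space to a Banach space. Suppose that, at each point of its graph near a given point, $F$ is approximated with relative error $\mu$ by a convex family of maps whose inverses are locally single-valued with Lipschitz constant $\kappa$. Each family is generated by finitely many continuous perturbations of $F$ with Lipschitz differences. The error is measured only from the point itself, and the family may change discontinuously with the point. We prove that $F^{-1}$ is locally single-valued and Lipschitz if $\kappa\mu<1$ and only countably many families occur. The bound $\kappa\mu<1$ is sharp. Countability is unnecessary if each family is a single map and $\kappa\mu<1/3$.

Dontchev and Hager [4] proved that four Lipschitz properties (L1)–(L4) of $F^{-1}$ survive the addition to $F$ of a function with vanishing strict derivative. This paper concerns the strongest of them, (L4), which is Robinson's strong regularity [17]. The theorem of [4] and its nonsmooth extensions rest on an estimate for all *pairs* of points in one neighborhood. For maps into a Banach space, we replace this by *one-point* estimates with unrelated approximations and neighborhoods. When countably many approximations suffice, the smallness condition and the Lipschitz constant are the same as in the two-point theory.

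Throughout, $(X,\rho)$ is a complete metric space, $Y$ is a real Banach space, and $B_a(x)$ is a closed ball. For a set-valued map $F$ from $X$ to $Y$, put $\operatorname{graph}F=\{(x,y):y\in F(x)\}$ and $F^{-1}(y)=\{x:y\in F(x)\}$. Properties (L1) and (L2) say that a selection or a localization of $F^{-1}$, respectively, is closed-valued and pseudo-Lipschitz. The other two properties of $F^{-1}$ around $(y,x)$, with constant $\kappa$, are as follows.

(L3) There is a $\kappa$-Lipschitz function $s$, defined near $y$, with $s(y)=x$ and $s(v)\in F^{-1}(v)$.

(L4) For some $a,b>0$, the *localization* $v\mapsto F^{-1}(v)\cap B_a(x)$ is single-valued and $\kappa$-Lipschitz on $B_b(y)$.

A function is *$\mu$-calm at $x$* if it satisfies the Lipschitz inequality with constant $\mu$ for the pairs $(x',x)$ with $x'$ near $x$. We use the elementary fact that a function on a convex set which is $\mu$-calm at every point is $\mu$-Lipschitz.

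Property (L4) is known to be stable under $\mu$-Lipschitz perturbations when $\kappa\mu<1$ [5, Theorem 5F.1]. Clarke [3], Páles [15], Izmailov [13], and Cibulka and Dontchev [2] allow a convex set of linear approximations, still with a two-point estimate. One-point estimates are known to give the pseudo-Lipschitz property; see Fabian and Preiss [9], Ioffe [12], and Ekeland [7]. In finite dimensions they also give single-valuedness, by arguments that depend on local compactness; see Černavskiĭ [1], Väisälä [20], Saint Raymond [18], and Gowda [10]. In infinite dimensions, Ekeland and Séré [8] and Hamamdjiev and Zlateva [11] construct continuous right inverses under continuity conditions on a Gâteaux derivative. Lakzian [14] obtains local invertibility of differentiable maps under additional nonexpansiveness conditions. The theorem below requires neither differentiability nor local compactness.

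Let $\kappa>0$ and $\mu\ge0$. A *$(\kappa,\mu)$-model* of $F$ at $(x,y)\in\operatorname{graph}F$ is the convex hull $\mathcal G$ of finitely many functions $g_1,\dots,g_m:X\to Y$ with the following properties.

(M1) Near $x$, each $g_i$ is continuous and each $g_i-g_j$ is Lipschitz.

(M2) For every $g\in\mathcal G$, the map $(g+F)^{-1}$ has property (L4) around $(y+g(x),x)$ with constant $\kappa$.

(M3) For every $x'$ near $x$, some $g\in\mathcal G$ satisfies $\|g(x')-g(x)\|\le\mu\rho(x',x)$.

No uniformity in $(x,y)$ is required of the neighborhoods in (M1)–(M3) or of the Lipschitz constants in (M1).

**Theorem** (pointwise inverse mapping). *Let $F$ be a set-valued map from a complete metric space $X$ to a Banach space $Y$, and let $y_0\in F(x_0)$. The following are equivalent.*

(i) *The map $F^{-1}$ has property* (L4) *around $(y_0,x_0)$.*

(ii) *There are $\kappa,\mu$ with $\kappa\mu<1$ and a countable collection of sets of functions such that, at each point of $\operatorname{graph}F$ near $(x_0,y_0)$, one of these sets is a $(\kappa,\mu)$-model of $F$.*

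(iii) *There are $\kappa,\mu$ with $\kappa\mu<1/3$ such that, at each point of $\operatorname{graph}F$ near $(x_0,y_0)$, $F$ has a $(\kappa,\mu)$-model consisting of one function.*

*Under* (ii) *or* (iii), *statement* (i) *holds with constant $\kappa/(1-\kappa\mu)$.*

If $f$ is $\mu$-Lipschitz near $x_0$ and $(f+F)^{-1}$ has property (L4) around $(y_0+f(x_0),x_0)$ with constant $\kappa$, then $\{f\}$ is a model at all nearby points. For Banach $Y$, the theorem therefore contains case (L4) of [4] and its Lipschitz version. Examples at the end show that the theorem does not extend to (L3), or to all the linear metric spaces $Y$ allowed in [4].

The proof uses two lemmas about a map $\pi$ from a metric space $(M,D)$ to $Y$ that satisfies, for a fixed $K$,

$$\text{every }p\in M\text{ has a neighborhood on which }D(q,p)\le K\|\pi(q)-\pi(p)\|.\tag{P}$$

The first lemma is a form of the classical line-lifting principle; compare Plastock [16].

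**Lemma 1** (lifting). *Let $V\subset Y$ be open and convex, and let $\pi:M\to V$ be a local homeomorphism satisfying* (P). *Suppose that a Cauchy sequence in $M$ converges whenever its image converges in $V$. Then $M$ is a disjoint union of open sets, each mapped homeomorphically onto $V$.*

The second lemma is the main new step. It takes the place of degree theory.

**Lemma 2** (branching). *Let $M$ be locally complete, and let $\pi:M\to Y$ be continuous, open, and satisfy* (P). *Let $Z$ be the closed set of points at which $\pi$ is not locally injective. Let $N\subset M$ be open, let $k:N\to Y$ be continuous, and put $h_t=\pi+tk$. Suppose that*

(a) *$h_1$ maps $N$ homeomorphically onto an open subset of $Y$;*

(b) *for some $C>0$ and all $z\in Z\cap N$, $q\in N$, $t\in[0,1]$,*
$$\max\{D(q,z),\|k(q)-k(z)\|\}\le C\|h_t(q)-h_t(z)\|.$$

*Then $Z\cap N=\emptyset$.*

We prove the theorem first and the lemmas afterward.

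*Proof of Theorem.* If (i) holds with constant $\kappa$, then $\{0\}$ is a $(\kappa,0)$-model at all nearby points. This gives (ii) and (iii).

Assume (ii) or (iii). Give $X\times Y$ the metric
$$D((x,y),(x',y'))=\max\{\rho(x,x'),\tfrac{\kappa}{2}\|y-y'\|\}.$$
For $q=(x,y)$, write $x_q=x$, $\pi(q)=y$, and $\pi_g(q)=y+g(x)$.

Let $g$ belong to a model at $p$, and let $s$ be the localization of $(g+F)^{-1}$. Near $p$, the graph of $F$ is the solution set of $x_q=s(\pi_g(q))$, so it is locally closed. Moreover,
$$\chi(u)=(s(u),\,u-g(s(u)))\tag{1}$$
is a continuous local inverse of $\pi_g$ on the graph. Thus $\pi_g$ maps a relatively open neighborhood of $p$ homeomorphically onto an open subset of $Y$.

Let $M$ be a relatively open neighborhood of $(x_0,y_0)$ in $\operatorname{graph}F$ on which the assumption holds. Then $M$ is locally complete. Fix $\kappa'>\kappa$ with $\kappa'\mu<1$, and put $K=\kappa'/(1-\kappa'\mu)$.

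*Uniformity within a model.* Let $\mathcal G$ be the model at $p=(x,y)\in M$. After subtracting constants, assume that $g_i(x)=0$. Write $g_\lambda=\sum\lambda_ig_i$ for $\lambda$ in the unit simplex $\Delta$. We claim that $p$ has a neighborhood $N$ in $M$ such that
$$\rho(x_q,x_{q'})\le\kappa'\|\pi_g(q)-\pi_g(q')\|\qquad(q,q'\in N,\ g\in\mathcal G),\tag{2}$$
and such that, for all $v$ near $y$, each of the equations $\pi_g(q)=v$, $g\in\mathcal G$, has a solution in $N$.

By (M1), on a fixed ball about $x$, the Lipschitz constant of $g_\lambda-g_{\lambda'}$ is at most a constant times $|\lambda-\lambda'|$. Put $\varepsilon=1/\kappa-1/\kappa'$. Fix $\bar g\in\mathcal G$, with localization $s$, and consider those $g\in\mathcal G$ for which $g-\bar g$ is $\varepsilon$-Lipschitz on that ball. For $q,q'$ near $p$,
$$\rho(x_q,x_{q'})\le\kappa\|\pi_{\bar g}(q)-\pi_{\bar g}(q')\|\le\kappa\|\pi_g(q)-\pi_g(q')\|+\kappa\varepsilon\rho(x_q,x_{q'}),$$
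which gives (2) for these $g$.

For $v$ near $y$, the map $\xi\mapsto s(v-(g-\bar g)(\xi))$ is a $\kappa\varepsilon$-contraction of $B_{\kappa'\|v-y\|}(x)$ into itself. Its fixed point $\xi$ gives a solution $q=(\xi,v-g(\xi))$, which tends to $p$ as $v\to y$, uniformly in $g$. Since $\Delta$ is compact, finitely many choices of $\bar g$ cover $\mathcal G$. This proves the claim.

For $q$ near $p$, choose $g$ by (M3) with $x'=x_q$. Then (2) gives
$$\rho(x_q,x)\le\kappa'\|\pi(q)-\pi(p)\|+\kappa'\mu\rho(x_q,x).$$
Since $\kappa/2\le K$, the map $\pi$ satisfies (P).

*Openness of $\pi$.* This step combines a fixed point argument over the set of approximations with Ekeland's principle, in the manner of [2, 9, 12]. Fix $v$ near $y$. Let $q(\lambda)\in N$ solve $\pi_{g_\lambda}(q)=v$, and put $\xi(\lambda)=x_{q(\lambda)}$. By (2),
$$\rho(\xi(\lambda),x)\le\kappa'\|v-y\|,\qquad \rho(\xi(\lambda),\xi(\lambda'))\le\kappa'\|(g_\lambda-g_{\lambda'})(\xi(\lambda'))\|,$$
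so $\xi$ is continuous. The map
$$\lambda\mapsto\{\lambda'\in\Delta:\|g_{\lambda'}(\xi(\lambda))\|\le\mu\rho(\xi(\lambda),x)\}$$
has closed graph and convex values, and its values are nonempty by (M3). By Kakutani's theorem it has a fixed point $\lambda$. The point $q=q(\lambda)$ satisfies
$$\|\pi(q)-v\|\le\kappa'\mu\|v-y\|,\qquad D(q,p)\le\kappa'\|v-y\|.\tag{3}$$
For the second inequality we used $\|\pi(q)-y\|\le2\|v-y\|$.

Now let $B_R(p)\subset M$ be complete, and let $2K\|w-\pi(p)\|<R$. Ekeland's principle [6] gives $q\in M$ with $D(q,p)\le2K\|w-\pi(p)\|$ and
$$\|\pi(q)-w\|\le\|\pi(q')-w\|+D(q',q)/(2K)\qquad(q'\in B_R(p)).$$
Suppose that $\pi(q)\ne w$. Apply (3) at the point $q$, with $v$ on the segment from $\pi(q)$ to $w$ at a small distance $\tau>0$ from $\pi(q)$. The resulting point $q'$ gives
$$0\le-(1-\kappa'\mu)\tau+\kappa'\tau/(2K)<0,$$
which is impossible. Hence $\pi(q)=w$, and $\pi$ is open.

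Let $Z$ be the set of points of $M$ at which $\pi$ is not locally injective. Suppose that $Z\ne\emptyset$. Being closed in $M$, it is a Baire space. We derive a contradiction in each case.

*Case* (ii). Classify the points $z\in Z$ by their model and by an integer $n$ such that (M3) holds on $B_{1/n}(x_z)$. There are countably many classes. Hence one class, with data $(\mathcal G,n)$, is dense in $Z\cap N$ for some open neighborhood $N$ of one of its points $z_0$.

Fix $\bar g\in\mathcal G$. Shrink $N$ so that it has diameter at most $1/n$, so that (2) holds, and so that $\pi_{\bar g}$ maps $N$ homeomorphically onto an open set. We may also assume that, on $\{x_q:q\in N\}$, the members of $\mathcal G$ are continuous and their differences are Lipschitz with a common constant $\Lambda$.

Let $z\in Z\cap N$ and $q\in N$. By density, continuity, and compactness of $\Delta$, there is $g\in\mathcal G$ with
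$$\|g(x_q)-g(x_z)\|\le\mu\rho(x_q,x_z).$$
Put $k(q)=\bar g(x_q)$ and $h_t=\pi+tk$. Applying (2) to $t\bar g+(1-t)g\in\mathcal G$, we obtain
$$\rho(x_q,x_z)\le\kappa'\|h_t(q)-h_t(z)\|+\kappa'\mu\rho(x_q,x_z).$$
Thus $\rho(x_q,x_z)\le K\|h_t(q)-h_t(z)\|$. Also,
$$\|k(q)-k(z)\|\le(\Lambda+\mu)\rho(x_q,x_z),$$
$$\|\pi(q)-\pi(z)\|\le\|h_t(q)-h_t(z)\|+\|k(q)-k(z)\|.$$
So (a) and (b) of Lemma 2 hold, which contradicts $z_0\in Z\cap N$.

*Case* (iii). Put $\theta=\kappa\mu$. For $p\in M$, normalize its model by $g(x_p)=0$, and let $\chi_p$ be the map (1). There are positive rationals $\delta,\delta'$ such that $\chi_p$ is continuous from $B_\delta(\pi(p))$ into $M$, its image contains the ball $B_{\delta'}(p)$ of $M$, and
$$\|\pi(\chi_p(u))-u\|\le\theta\|u-\pi(p)\|,\qquad D(\chi_p(u),p)\le\kappa\|u-\pi(p)\|.\tag{4}$$
In particular, $\|u-\pi(p)\|\le\|\pi(\chi_p(u))-\pi(p)\|/(1-\theta)$.

By Baire's theorem, a set $Z'\subset Z$ of points with a common pair $(\delta,\delta')$ is dense in $Z\cap U$, where $U$ is an open ball with center $z_0\in Z'$ and radius $R\le\delta'/2$. Take $R$ so small that $B_R(z_0)$ is complete. By (4) and density,
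$$D(q,z)\le K\|\pi(q)-\pi(z)\|\qquad(q\in U,\ z\in Z\cap U).\tag{5}$$

Let $q_1,q_2\in U$ have the same image $y$, where $\eta=\|y-\pi(z_0)\|<R/(5K)$. Put $d=\operatorname{dist}(y,\pi(Z\cap U))\le\eta$. If $d=0$, then (5) gives $q_1=q_2$. Otherwise let $V$ be the open ball with center $y$ and radius $d$. The set $E=U\cap\pi^{-1}(V)$ misses $Z$ and, by (5), lies in the complete ball $B_{2K\eta}(z_0)\subset U$. Thus Lemma 1 applies to $\pi:E\to V$.

Choose $c\in(1,2)$ with $2\theta c<1-\theta$, and choose $z\in Z'\cap U$ with $\|y-\pi(z)\|\le cd$. Write $q_i=\chi_z(u_i)$ and put $\ell=cd/(1-\theta)$. By (4), the inequalities $\|u-\pi(z)\|\le\ell$ and $\|u-y\|\le\theta\ell$ hold for $u=u_1,u_2$, and hence on the segment between them. On this segment,
$$\|\pi(\chi_z(u))-y\|\le2\theta\ell<d,\qquad D(\chi_z(u),z_0)\le\kappa\ell+K(cd+\eta)\le5K\eta<R.$$
So a path in $E$ joins $q_1$ to $q_2$, and Lemma 1 gives $q_1=q_2$. Therefore $\pi$ is injective near $z_0$, a contradiction.

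In both cases $Z=\emptyset$. Hence $\pi$ maps a neighborhood of $(x_0,y_0)$ in $\operatorname{graph}F$ homeomorphically onto an open ball about $y_0$. By (P), the inverse is $K$-calm at every point, and so it is $K$-Lipschitz. Letting $\kappa'\downarrow\kappa$ gives the constant $\kappa/(1-\kappa\mu)$. The $X$-component of this inverse is the localization required in (i). ∎

*Remark.* Let $X=Y=\mathbf R$, $F(x)=(1-\mu)x$, and $g(x)=\mu x$. Then $\{g\}$ is a $(1,\mu)$-model at every point. So the Lipschitz constant in the theorem is attained, and $\kappa\mu=1$ cannot be allowed in (ii).

Not even one point can be exempted from the hypothesis. In the complex plane, the map $z\mapsto z^2/|z|$, $0\mapsto0$, has the $(1,0)$-model $\{0\}$ at every point except the origin, yet its inverse is two-valued.

We do not know whether countability can be removed from (ii), or whether $1/3$ is optimal in (iii).

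*Proof of Lemma 1.* Fix $p\in M$. For $v\in V$, put $l_v(t)=\pi(p)+t(v-\pi(p))$. A lift of $l_v$ starting at $p$ is unique, and by (P) it is Lipschitz on its interval of definition. The completeness assumption extends it to the right endpoint of that interval, and a local inverse of $\pi$ extends it further. So the lift exists on $[0,1]$. Let $\sigma(v)$ be its endpoint.

Choose $0=t_0<\dots<t_n=1$ so that on $[t_{j-1},t_j]$ the lift is $\sigma_j\circ l_v$, where $\sigma_j$ is a local inverse of $\pi$ defined on an open set. The maps $\sigma_j$ and $\sigma_{j+1}$ agree near $l_v(t_j)$. Hence, for $v'$ near $v$, the paths $\sigma_j\circ l_{v'}$ fit together to form the lift of $l_{v'}$. Thus $\sigma=\sigma_n$ near $v$.

It follows that $\sigma$ is a continuous right inverse of $\pi$ on $V$, and that its image is open and contains $p$. Two such right inverses agree on an open and closed subset of $V$. Their images are therefore equal or disjoint. ∎

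*Proof of Lemma 2.* The idea is that $h_t$ moves $Z$ by an isotopy, which we extend to the complement by a Whitney-type vector field. Near a point of $Z$, this deforms the covering map $\pi$ of the complements into a homeomorphism.

Suppose that $z_0\in Z\cap N$. After translations, $\pi(z_0)=k(z_0)=0$. Choose $R>0$ so that $B_R(z_0)\subset N$ is complete and $k$ is bounded on it. Let $U$ be the corresponding open ball, and put
$$S=Z\cap B_R(z_0),\qquad T_t=h_t(S).$$
By (b), each $T_t$ is closed, and $h_t(q)\notin T_t$ for $q\in N\setminus Z$. Taking $z=z_0$ in (b) also gives
$$D(q,z_0)\le C\|h_t(q)\|,\qquad\|h_{t'}(q)\|\le(1+C)\|h_t(q)\|\tag{6}$$
for $q\in N$ and $t,t'\in[0,1]$.

Since $k$ is bounded on $S$, the function $d(t,v)=\operatorname{dist}(v,T_t)$ is continuous. Hence $\Omega=\{(t,v):d(t,v)>0\}$ is open in $[0,1]\times Y$. The open sets
$$O_z=\{(t,v)\in\Omega:\|v-h_t(z)\|<2d(t,v)\},\qquad z\in S,$$
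cover $\Omega$. Take a locally finite, locally Lipschitz partition of unity $(\omega_z)$ subordinate to this cover, and put
$$Q(t,v)=\sum_{z\in S}\omega_z(t,v)k(z).$$
This vector field is bounded and locally Lipschitz on $\Omega$. If $(t,v)\in O_z$ and $z'\in S$, then (b) gives
$$\|k(z)-k(z')\|\le C\|h_t(z)-h_t(z')\|\le3C\|v-h_t(z')\|.$$
Consequently,
$$\|Q(t,v)-k(z')\|\le3C\|v-h_t(z')\|\qquad((t,v)\in\Omega,\ z'\in S).\tag{7}$$

Let $v(\cdot)$ solve $\dot v=Q(t,v)$. The derivative of $v(t)-h_t(z')$ is $Q(t,v(t))-k(z')$. By (7) and Gronwall's inequality, $\|v(t)-h_t(z')\|$ changes by a factor of at most $e^{3C}$, in either direction of time and for every $z'\in S$. Hence $d(t,v(t))$ stays bounded away from zero. Since $Q$ is bounded, every solution extends to $[0,1]$.

The flow from time $t'$ to time $t$ is thus a homeomorphism
$$\Phi_{t,t'}:Y\setminus T_{t'}\to Y\setminus T_t,$$
jointly continuous in $(t,t',v)$. Taking $z'=z_0$ shows that $\|\Phi_{t,t'}(v)\|\le e^{3C}\|v\|$.

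By (a), we can choose $\varepsilon>0$ such that $C\varepsilon<R$ and $h_1(U)$ contains all $v$ with $\|v\|<e^{3C}\varepsilon$. Put
$$W=\{v\in Y\setminus T_0:\|v\|<\varepsilon\},\qquad E=U\cap\pi^{-1}(W).$$
The set $E$ misses $Z$, so $\pi$ is a local homeomorphism on $E$. By (6), $E$ lies in the complete ball $B_{C\varepsilon}(z_0)\subset U$. Lemma 1 therefore applies over every open ball in $W$. Thus $\pi:E\to W$ is a covering map, possibly with empty fibers over some components.

Define continuous maps
$$H(t,q)=\Phi_{0,t}(h_t(q))\quad(q\in U\setminus Z),\qquad\psi(v)=h_1^{-1}(\Phi_{1,0}(v))\quad(v\in W).$$
They take values in $Y\setminus T_0$ and $U\setminus Z$, respectively. We have $H(0,q)=\pi(q)$ and $H(1,\psi(v))=v$, and also $\psi(H(1,q))=q$ whenever $H(1,q)\in W$. With $L=(1+C)e^{3C}$, (6) gives
$$\|H(t,q)\|\le L\|\pi(q)\|,\qquad\|\pi(\psi(v))\|\le L\|v\|.\tag{8}$$

Let $q_1,q_2\in U$ have the same image $y$, with $L^3\|y\|<\varepsilon$. If $y\in T_0$, then (b) gives $q_1=q_2$. Otherwise $q_1,q_2\in E$. By (8), $\beta_i=H(\cdot,q_i)$ is a path in $W$ starting at $y$, and $\alpha_i=\psi\circ\beta_i$ is a path in $E$ from $\psi(y)$ to $q_i$.

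Let $\gamma=\alpha_1^{-1}\alpha_2$, where paths are concatenated from left to right and the exponent denotes reversal. This path joins $q_1$ to $q_2$ in $E$. By (8), the square $(t,\tau)\mapsto H(t,\gamma(\tau))$ lies in $W$. Its sides $t=0$ and $t=1$ are $\pi\circ\gamma$ and $\beta_1^{-1}\beta_2$, and its other sides are $\beta_1$ and $\beta_2$.

Hence the loop $\pi\circ\gamma$ is homotopic in $W$, with fixed endpoints, to $\beta_1(\beta_1^{-1}\beta_2)\beta_2^{-1}$, which is null-homotopic. By the homotopy lifting property, its lift $\gamma$ is closed, so $q_1=q_2$. Thus $\pi$ is injective near $z_0$, contrary to $z_0\in Z$. ∎

We turn to consequences of the theorem, beginning with a global version of Hadamard type.

**Corollary 1.** *Suppose that $\operatorname{graph}F$ is nonempty, closed, and connected, and that* (ii) *or* (iii) *holds with the whole graph in place of a neighborhood. Then $F^{-1}$ is single-valued on all of $Y$ and Lipschitz with constant $\kappa/(1-\kappa\mu)$.*

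*Proof.* By the proof of the theorem, $\pi$ is a local homeomorphism on the complete space $\operatorname{graph}F$, and it satisfies (P) for every $K>\kappa/(1-\kappa\mu)$. Apply Lemma 1 with $V=Y$. By connectedness there is only one sheet, and (P) gives the Lipschitz constant. ∎

The next result treats generalized equations, including variational inequalities, with nonsmooth data.

**Corollary 2.** *Let $X$ and $Y$ be Banach spaces, let $\phi:X\to Y$ be continuous, let $G$ be set-valued, let $y_0\in\phi(x_0)+G(x_0)$, and let $\kappa\mu<1$. Suppose that each $(x,y)\in\operatorname{graph}(\phi+G)$ near $(x_0,y_0)$ is assigned a nonempty, convex, norm-compact set $\mathcal A_{x,y}$ of bounded linear operators such that*

(a) *for every $x'$ near $x$, some $A\in\mathcal A_{x,y}$ satisfies*
$$\|\phi(x')-\phi(x)-A(x'-x)\|\le\mu\|x'-x\|;$$

(b) *for every $A\in\mathcal A_{x,y}$, the inverse of $\phi(x)+A(\cdot-x)+G$ has property* (L4) *around $(y,x)$ with constant $\kappa$.*

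*Suppose also that the union of the sets $\mathcal A_{x,y}$ is norm-separable, or that they are singletons and $\kappa\mu<1/3$. Then $(\phi+G)^{-1}$ has property* (L4) *around $(y_0,x_0)$ with any constant greater than $\kappa/(1-\kappa\mu)$.*

*Proof.* Put $F=\phi+G$. In the singleton case, $\{A-\phi\}$ is a $(\kappa,\mu)$-model, and (iii) applies.

In the separable case, fix a countable dense subset of the union and a small $\varepsilon>0$. Each $\mathcal A_{x,y}$ is within Hausdorff distance $\varepsilon$ of the convex hull $\mathcal B$ of finitely many operators from this subset. For $B\in\mathcal B$, choose $A\in\mathcal A_{x,y}$ with $\|A-B\|\le\varepsilon$. Applying the theorem to $B+G$, with the fixed model $\{A-B\}$, shows that (b) holds for $B$ with constant $\kappa/(1-\kappa\varepsilon)$.

Thus $\{B-\phi:B\in\mathcal B\}$ is a $(\kappa/(1-\kappa\varepsilon),\mu+\varepsilon)$-model of $F$ at $(x,y)$. Only countably many such models occur, so (ii) applies when $\varepsilon$ is small. ∎

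Suppose that the same compact set $\mathcal A$ is used at every point. The argument for (2) then extends (b) from $(x_0,y_0)$ to nearby points, with a slightly larger $\kappa$. Corollary 2 thus contains the inverse function theorems of Clarke [3] and Izmailov [13], and the compact case of the theorem of Cibulka and Dontchev [2]. In those results, one convex set must serve for all pairs of nearby points. Here convex combinations are formed only among the operators assigned to the same point.

In the following application $\kappa\mu$ can be arbitrarily close to $1$, so the sharp bound in (ii) is needed. The case $\mathcal U=\{I\}$ is Zarantonello's theorem on strongly monotone maps [21].

**Corollary 3.** *Let $X$ be a real Hilbert space, let $\phi:X\to X$ be $L$-Lipschitz, and let $0<c\le L$. Let $\mathcal U$ be a norm-separable set of surjective linear isometries of $X$. Suppose that for each $x$ there is $U_x\in\mathcal U$ such that*
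$$\langle\phi(x')-\phi(x),\,U_x(x'-x)\rangle\ge c\|x'-x\|^2\quad\text{for all }x'\text{ near }x.$$
*Then $\phi$ is a bijection, and $\phi^{-1}$ is Lipschitz with constant $1/c$.*

*Proof.* Put $\lambda=L^2/c$. Expanding the square gives
$$\|\phi(x')-\phi(x)-\lambda U_x(x'-x)\|^2\le(\lambda^2-L^2)\|x'-x\|^2.$$
So the hypotheses of Corollary 2 hold at every point with $G=0$, $\mathcal A_{x,y}=\{\lambda U_x\}$, $\kappa=1/\lambda$, and $\kappa\mu=(1-c^2/L^2)^{1/2}<1$. Its proof supplies the models needed in Corollary 1, so $\phi$ has a Lipschitz inverse on $X$. By the hypothesis, this inverse is $(1/c)$-calm at every point. ∎

We close with the other cases of [4]. Suppose that $\operatorname{graph}F$ is locally closed, that the models are single functions with $\kappa\mu<1$, and that (L4) in (M2) is replaced by any of (L1)–(L3). Then (3) still holds, and Ekeland's principle shows that $F^{-1}$ has property (L2), and hence (L1). This is a known regularity criterion [9, 12]. Property (L3), however, is not inherited.

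*Example 1.* Define $h:\mathbf R^2\to\mathbf R^2$ by $h(a,b)=(a+2a^2\sin(1/a),b)$ and $h(0,b)=(0,b)$. It is not injective on any neighborhood of $0$. Let
$$X=\{(u,v)\in\mathbf R^2\times\mathbf R^2:v=0\text{ if }u=0\}.$$
Define the distance between $(u,v)$ and $(u',v')$ to be $|v-v'|$ if $u=u'$, and $|v|+|u-u'|+|v'|$ otherwise. This space is complete. Put $F(u,v)=h(u)+v$.

Through each point with $u\ne0$, the map $F^{-1}$ has the isometric selection $y\mapsto(u,y-h(u))$. At the origin, the continuous function $g(u,v)=u-h(u)$ is $\mu$-calm for every $\mu>0$, and $(g+F)^{-1}$ has the isometric selection $y\mapsto(y,0)$. So the (L3) analogues of (ii) and (iii) hold.

Suppose that $y\mapsto(u(y),v(y))$ is a continuous selection of $F^{-1}$ on an open disc $V$ about $0$, with $u(0)=0$. If $v(y_1)\ne0$, put $c=u(y_1)\ne0$. The set $\{y:u(y)=c,\ v(y)\ne0\}$ is nonempty, open, and closed in the connected set $V\setminus\{h(c)\}$. By continuity $u\equiv c$, which is impossible. Hence $v\equiv0$ and $h(u(y))=y$. By invariance of domain, $h$ is then injective on the neighborhood $u(V)$ of $0$, a contradiction.

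Finally, the Banach space $Y$ cannot be replaced by an arbitrary complete linear space with an invariant metric. The following adapts a familiar $p$-adic example; see Schikhof [19].

*Example 2.* Let $X=Y$ be the space of real formal Laurent series in $t$, with the metric $\rho(x,x')=2^{-\operatorname{ord}(x-x')}$. Put $g(x)=t^{2n}$ if $\rho(x,t^n)<2^{-2n}$ for some $n\ge1$, and $g(x)=0$ otherwise. Let $F(x)=x-g(x)$.

The function $g$ is locally constant away from $0$, and $\rho(g(x),0)\le\rho(x,0)^2$. So, for every $\mu>0$, $\{g\}$ is a $(1,\mu)$-model at the origin and $\{0\}$ is one at every other point. But $F$ preserves the order of a series, so $F(x)=t^n$ with $n\ge1$ forces $x=t^n$ or $x=t^n+t^{2n}$. Neither is a solution. Thus $F^{-1}$ has empty values arbitrarily near $0$.
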